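# Distributionally Robust Optimization using Optimally Calibrated Cost-Aware Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cost-aware distributionally robust optimization (Cadro) returns a decision together with a finite-sample upper confidence bound on its expected cost. We recalibrate its ambiguity set so that this bound becomes asymptotically optimal. The new bound is valid for every sample size, every bounded cost on an arbitrary sample space, and every method of computing the reference decision. If the optimal cost function is unique and nondegenerate, and the reference decision has suboptimality $o_P(m^{-1/2})$ after $m$ observations, the bound attains the best limit law available to any valid method. We also bound the second-order term. On a family of convex problems, we show that its order is minimax optimal, and that the data splitting of Cadro loses a power of $m$ for every choice of split and mean bound.

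## I. Introduction

This paper concerns the stochastic program
$$\operatorname*{minimize}_{x\in X}\ \mathbb E[\ell(x,\xi)] \tag{1}$$
when the law $P$ of $\xi$ is known only through $m$ independent observations. Along with a decision $\hat x_m$, one wants a number $\hat V_m$ that bounds its expected cost with probability $1-\beta$, whatever $P$ and $m$ are. We ask how close to the optimal value $V^\star$ this number can be.

Distributionally robust optimization (DRO) produces such bounds by maximizing the cost over a set of plausible distributions [3], [4]. Schuurmans and Patrinos [1] proposed to take a half-space for this set. Its normal is the cost of a reference decision, computed from a training set, and its offset is calibrated on the remaining data. For finitely supported $P$, they proved an out-of-sample guarantee and consistency. They recently extended the guarantee to general distributions and refined the ambiguity set, leaving consistency and a bound on the conservatism open [2]. Both versions calibrate only on data that were not used for training.

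Sharp results are known for neighboring questions. Empirical divergence balls yield Gaussian margins, but their coverage is only asymptotic [5], [6]. The optimality theory of [7] concerns exponentially small $\beta$. For the mean of a *fixed* bounded function with standard deviation $\sigma$, finite-sample coverage is compatible with the Gaussian margin $\Phi^{-1}(1-\beta)\sigma/\sqrt m$ [8], [9]. In particular, the bound of Gaffke [10], [11] was proved valid by Vlassis and Thomas [12] and efficient by Ming et al. [13]. An oracle that knew an optimal decision could apply that bound to all $m$ observations. We show that the oracle can be matched without this knowledge, and that inserting Gaffke's bound into [1] does not suffice.

We build on three existing ideas. The first is to evaluate a learned rule through its differences from earlier rules. It underlies the cram method [14], whose coverage is asymptotic and assumes stability, and the PAC-Bayes bounds of [15], [16], which rely on exponential inequalities. These are the closest precedents for our reuse of training data. The second is the inverse normal combination of stagewise tests [17], and the third is variance-stabilizing weighting [18], [19]. What we add is a way of combining the stages in which coverage needs no stability at all, while stability alone yields the oracle constant, with a sharp remainder.

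*Contributions.* (i) We give a calibration of cost-aware ambiguity sets that is valid for arbitrary sample spaces, bounded costs and learners, and is consistent whenever the learner is. (ii) We prove a finite-sample Gaussian expansion of the resulting bound, with constants that do not depend on the dimension or on the size of the support. (iii) We show that its limit law is optimal among all valid methods, and strictly better than what [1], [2] can attain with a fixed training fraction. (iv) We determine the minimax order of the second term on a family of convex problems. For a quadratic cost it is $m^{-1}$, whereas every version of the split in [1] incurs at least $m^{-3/4}$.

*Notation.* We write $Qf=\int f\,dQ$, $\ell_x=\ell(x,\cdot)$ and $t_+=\max\{t,0\}$. The standard deviation of $f$ under $P$ is $\sigma(f)$. If $f$ depends on the data, then so do $Pf$ and $\sigma(f)$. The Euclidean norm is $|\cdot|$, and $Z$ is a standard normal variable with distribution function $\Phi$. We fix $\beta\in(0,\frac12)$ and put $z=\Phi^{-1}(1-\beta)$ and $L_m=\sqrt{\log m}$. The constants $c,C>0$ may change from line to line. They depend only on $\beta$ and on the parameters $\nu,\sigma_0$ introduced below.

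## II. Problem Statement

Let $X$ and $\Xi$ be measurable spaces. Our only standing assumption is the following.

**Assumption II.1 (Bounded cost).** The function $\ell:X\times\Xi\to[0,1]$ is measurable.

Define $V(x,Q)=Q\ell_x$ and $V^\star(Q)=\inf_xV(x,Q)$, and abbreviate $V^\star=V^\star(P)$.

This covers the setting of [1], where $\Xi$ is finite and the costs are continuous and level-bounded on a closed set. Indeed, fix $x_0\in X$. The set $\{x\in X:\min_\xi\ell(x,\xi)\le\max_\xi\ell(x_0,\xi)\}$ is compact and contains every minimizer of every $V(\cdot,Q)$, so one may restrict to it and rescale.

A *certificate* is a sequence of measurable, possibly randomized, functions $(\hat x_m,\hat V_m)$ of an i.i.d. sample $\xi_1,\dots,\xi_m$. It is *valid* if
$$\mathbb P_Q\big[V(\hat x_m,Q)\le\hat V_m\big]\ge1-\beta\qquad\text{for all } m \text{ and all sampling laws } Q. \tag{2}$$
A *learner* is any sequence of decisions $\bar x_k$ that depend measurably on $\xi_1,\dots,\xi_k$ and on an independent random seed. We regard the seed as known before the first observation. The sample average approximation (SAA) used in [1] is one example.

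The next condition is needed only to discuss optimality.

**Assumption II.2 (Unique optimal cost).** There is a measurable $f^\star:\Xi\to[0,1]$ with $\sigma^\star:=\sigma(f^\star)>0$ such that $V(x_k,P)\to V^\star$ implies $\sigma(\ell_{x_k}-f^\star)\to0$.

It involves no convexity, smoothness or growth rate.

## III. Recalibrated Cost-Aware DRO

### A. Motivation

Let $v$ be the cost function of the reference decision. Cut the sample into consecutive blocks with proportions $\pi_j$, and suppose that
$$v=\sum_j\pi_jw_jg_j,\qquad w_j\ge0, \tag{3}$$
where the function $g_j$ is known before block $j$ begins. Block $j$ then gives a confidence bound on $Pg_j$, even if it is later used for training.

Heuristically, the combined error is proportional to $\sum_j\sqrt{\pi_j}\,w_j\sigma(g_j)N_j$, with independent standard normal $N_j$. This sum need not be Gaussian, because its coefficients depend on the data. But if all the products $w_j\sigma(g_j)$ equal one number $s$, then the sum is $s$ times a standard normal variable, however $s$ depends on the data. We therefore construct a bound that is valid for any weights, and then choose the weights to equalize these products.

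### B. Ambiguity set parameterization and coverage

Given $y_1,\dots,y_k\in[b_-,b_+]$ and $\zeta\in\mathbb R$, *Gaffke's bound* $U(\zeta)$ is the $\Phi(\zeta)$-quantile of $D_0b_++\sum_{i=1}^kD_iy_i$, where $(D_0,\dots,D_k)$ is uniform on the probability simplex. This average is either constant or has a density that is positive in the interior of its range. Hence $U$ is continuous and nondecreasing. We use the following known result.

**Proposition III.1 ([12]; see [13, Cor. 4.2]).** If $y_1,\dots,y_k$ are i.i.d. in $[b_-,b_+]$ with mean $\mu$, then $\mathbb P[\mu>U(\zeta)]\le1-\Phi(\zeta)$ for all $\zeta\in\mathbb R$.

Fix a training fraction $\nu\in(0,1)$, which may be close to one, and set
$$t_1=\lceil m^{1/2}\rceil,\quad t_2=\lceil m^{3/4}\rceil,\quad t_3=\tau=\lfloor\nu m\rfloor,\quad t_4=\lfloor(m+\tau)/2\rfloor,\quad t_5=m.$$
For $j=1,\dots,4$, block $j$ consists of the observations $\xi_i$ with $t_j<i\le t_{j+1}$. Put
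$$n_j=t_{j+1}-t_j,\qquad n=m-t_1,\qquad \pi_j=n_j/n,\qquad a=(\sqrt{\pi_j})_{j=1}^4.$$
Then $|a|=1$, $a_1\le Cm^{-1/8}$ and $\pi_4\ge(1-\nu)/2$. For large $m$, also $\pi_2,\pi_3\ge c$. Let $\hat P_j$ be the empirical distribution of block $j$, and $\hat\sigma_j(f)$ the standard deviation of $f$ under $\hat P_j$.

The learner is run three times, giving
$$g_1=\ell_{\bar x_{t_1}},\qquad g_2=\ell_{\bar x_{t_2}},\qquad g_3=v=\ell_{\bar x_\tau}.$$
Let $w_1,w_2,w_3\in[0,4]$ be computed from the first $t_4$ observations. Put $w_4=1$ and
$$g_4=\frac1{\pi_4}\Big(v-\sum_{j\le3}\pi_jw_jg_j\Big),$$
so that (3) holds. Let $U_j$ be Gaffke's bound for the values of $g_j$ on block $j$, with range $[0,1]$ for $j\le3$ and $[-4/\pi_4,1/\pi_4]$ for $j=4$.

We combine the four bounds through the deterministic compact set
$$K=\big\{\zeta\in\mathbb R^4:\ \langle a,\zeta\rangle+n^{-1/2}e^{|\zeta|^2/8}\le q\big\}, \tag{4}$$
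where $q$ is the smallest number for which $K$ has standard Gaussian measure at least $1-\beta$. The exponential term raises $q$ above $z$ by only $O(m^{-1/2})$, yet it will absorb the nonlinearity of the $U_j$ and the errors in estimated variances. Finally, define
$$\alpha_m=\max_{\zeta\in K}\sum_{j=1}^4\pi_jw_jU_j(\zeta_j),\qquad\mathcal A_m=\{Q:\ Qv\le\alpha_m\}. \tag{5}$$
For the finitely many $m$ at which $t_1<\dots<t_5$ fails, let $\alpha_m$ be Gaffke's bound $U(z)$ for $v$ on the last $m-\tau$ observations.

**Proposition III.2 (Coverage).** For every $m$, $P$, learner and choice of weights, $\mathbb P[P\in\mathcal A_m]\ge1-\beta$.

*Proof.* For the exceptional $m$, this is Proposition III.1. Otherwise let $Y_j=\inf\{\zeta:U_j(\zeta)\ge Pg_j\}\in[-\infty,\infty]$. Let $F_j$ be the distribution function of $Y_j$ given everything that precedes block $j$. Under this conditioning $g_j$ is fixed, so Proposition III.1 gives $F_j\ge\Phi$.

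Lemma A.3 provides independent standard normal variables $N_1,\dots,N_4$ with $Y_j=F_j^{-1}(\Phi(N_j))\le N_j$. Since $U_j$ is continuous and nondecreasing, $Pg_j\le U_j(N_j)$ almost surely. On the event $\{N\in K\}$, which has probability at least $1-\beta$, (3) yields
$$Pv=\sum_j\pi_jw_jPg_j\le\sum_j\pi_jw_jU_j(N_j)\le\alpha_m.\qquad\blacksquare$$

### C. Selection of $w$

Write $\|f\|=\hat\sigma_3(f)$. This seminorm is induced by the empirical covariance on block 3, which the learner has not seen. If $\|v\|>0$, put
$$\varsigma_j=\max\{\|g_j\|,\|v\|/2\},\qquad u=\sum_{j\le3}\pi_jg_j/\varsigma_j,$$
and let $s$ be the smallest root in $(0,2\|v\|]$ of
$$\|v-su\|=\pi_4s. \tag{6}$$
After squaring, this equation has degree at most two. Set $w_j=s/\varsigma_j\le4$ for $j\le3$. Then $\|g_4\|=s$, and $w_j\|g_j\|=s$ for each $j\le3$ with $\|g_j\|\ge\|v\|/2$. If $\|v\|=0$ or there is no such root, set $w_1=w_2=w_3=0$.

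### D. Solving the robust problem

The output is any measurable pair satisfying
$$\max\Big\{\sup_{Q\in\mathcal A_m}V(\hat x_m,Q),\ \alpha_m-m^{-1/4}\Big\}\le\hat V_m\le\alpha_m, \tag{7}$$
where $\sup\emptyset=-\infty$. The pair $(\bar x_\tau,\alpha_m)$ always qualifies, and minimizing the worst-case cost over $x$ can only lower the bound. The floor $\alpha_m-m^{-1/4}$ serves only to control $\hat V_m$ from below when $P\notin\mathcal A_m$.

Since $\mathcal A_m$ is a half-space, the reformulation in [1] applies for finite $\Xi$. The maximization in (5) is four-dimensional, and any upper approximation of it preserves coverage.

> **Algorithm 1.** *Input:* the sample, a learner, $\beta$ and $\nu$.
> 1. Run the learner on the first $t_1$, $t_2$ and $\tau$ observations.
> 2. Compute the weights from (6), and $\alpha_m$ from (5).
> 3. Return a pair $(\hat x_m,\hat V_m)$ satisfying (7).

## IV. Theoretical Properties

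We first recover the two guarantees of [1] under Assumption II.1 alone, and then quantify the conservatism. In Theorems IV.2 and IV.3 and Corollary IV.6, "large $m$" means $m\ge m_0(\beta,\nu)$.

**Theorem IV.1 (Out-of-sample guarantee).** Algorithm 1 is valid for every learner.

*Proof.* If $P\in\mathcal A_m$, then (7) gives $V(\hat x_m,P)\le\hat V_m$. Apply Proposition III.2. ∎

For the remaining proofs, define
$$\hat\mu=\sum_j\pi_jw_j\hat P_jg_j,\qquad S_j=n_j(\hat P_j-P)g_j,\qquad \hat b_j=a_jw_j\hat\sigma_j(g_j),\qquad b_j=a_jw_j\sigma(g_j).$$
By (3), $\hat\mu-Pv=n^{-1}\sum_jw_jS_j$. The weights and the ranges of the $g_j$ are bounded by $C$. Therefore $|b|+|\hat b|\le C$, and Lemma A.1 gives
$$\Big|\sqrt n\Big(\sum_j\pi_jw_jU_j(\zeta_j)-\hat\mu\Big)-\langle\hat b,\zeta\rangle\Big|\le\frac{C(1+|\zeta|^2)}{\sqrt n}\qquad\text{for all }\zeta\in\mathbb R^4. \tag{8}$$
Since $|\zeta|\le CL_m$ on $K$ by Lemma A.2, every sample satisfies
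$$\sqrt n\,|\alpha_m-\hat\mu|\le CL_m. \tag{9}$$

**Theorem IV.2 (Consistency).** For every learner and large $m$, we have $|\alpha_m-V(\bar x_\tau,P)|\le CL_m/\sqrt m$ with probability at least $1-8m^{-2}$. Moreover, $\hat V_m\to V^\star$ almost surely if and only if $V(\bar x_k,P)\to V^\star$ almost surely.

*Proof.* Hoeffding's inequality, applied conditionally to each block, gives $\mathbb P[|S_j|>C\sqrt m\,L_m]\le2m^{-2}$. With (9), this proves the first claim. By the Borel–Cantelli lemma and (7), $\hat V_m-V(\bar x_\tau,P)\to0$ almost surely. The second claim follows because $\tau=\lfloor\nu m\rfloor$ runs through all nonnegative integers. ∎

Our main estimate involves the change in the learner's cost function between the three runs. Fix $\sigma_0>0$, which the algorithm need not know, and put
$$\delta_m=m^{-1/8}\,\mathbb E\,\sigma^2(g_1-v)+\mathbb E\,\sigma^2(g_2-v)+\mathbb P[\sigma(v)<\sigma_0].$$

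**Theorem IV.3 (Gaussian expansion).** For every $P$, every learner and large $m$, there is a standard normal variable $Z_m$, on an extension of the probability space, such that
$$\sqrt m\,\big(\alpha_m-V(\bar x_\tau,P)\big)=\sigma(v)(z+Z_m)+R_m,\qquad \mathbb E|R_m|\le C\big(m^{-1/2}+\delta_mL_m\big). \tag{10}$$
If $\delta_m\to0$, however slowly, then $R_m\to0$ in probability.

The normalization in (10) is $\sqrt m$, although only about $(1-\nu)m$ observations were withheld from the learner.

*Proof.* **Step 1: estimated variances.** Let
$$T=1+\sum_{j=1}^4\sqrt{n_j}\,\big|\hat\sigma_j(g_j)-\sigma(g_j)\big|+\sqrt n\sum_{j=1}^3\big|\|g_j\|-\sigma(g_j)\big|+\sqrt n\,\big|\|g_4\|^2-\sigma^2(g_4)\big|.$$
Then $\mathbb ET^2\le C$. For the two sums, apply Lemma A.4 conditionally: $g_j$ is fixed before block $j$, and $g_1,g_2,g_3$ are fixed before block 3. For the last term, note that $g_4$ is a linear combination of $g_1,g_2,g_3$ with bounded coefficients. The term is thus at most $C\sqrt n$ times the largest error in their empirical covariances on block 3, which Lemma A.4 controls by polarization.

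Next, define
$$\Lambda=a_1\|g_1-v\|^2+a_2\|g_2-v\|^2,\qquad G=\big\{\|v\|\ge\sigma_0/2,\ \ \Lambda\le\pi_4^2\sigma_0^2/192\big\}.$$
We have $\Lambda\le2$. The expected empirical variance is at most the true variance, so $\mathbb E\Lambda\le C\delta_m$. Markov's inequality and Lemma A.4 give $\mathbb P[G^c]\le C(\delta_m+1/m)$.

**Step 2: the weights on $G$.** In this step, inner products of functions are empirical covariances on block 3. Put $e_j=g_j/\varsigma_j$ and $e=e_3=v/\|v\|$. For $j\le2$, let $\vartheta_j=\|g_j-v\|^2/\|v\|^2$.

If $\|g_j\|\ge\|v\|/2$, then $\|e_j\|=1$ and $\|e_j-e\|^2\le4\vartheta_j$. Otherwise $\|e_j\|<1$ and $\vartheta_j\ge1/4$. In both cases,
$$\tfrac12\|e_j-e\|^2\le1-\langle e_j,e\rangle\le8\vartheta_j.$$
Since $\pi_j\le a_j$, it follows that
$$\epsilon:=\sum_{j\le2}\pi_j\big(1-\langle e_j,e\rangle\big)\le32\Lambda/\sigma_0^2\le\pi_4^2/6.$$
Now write $u=(1-\pi_4-\epsilon)e+u_\perp$, where $u_\perp$ is the component of $\sum_{j\le2}\pi_j(e_j-e)$ orthogonal to $e$. By convexity, $\|u_\perp\|^2\le2\epsilon$.

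In terms of $\eta=\|v\|/s$, equation (6) reads $\|\eta e-u\|=\pi_4$. Its largest root is
$$\eta=1-\pi_4-\epsilon+\sqrt{\pi_4^2-\|u_\perp\|^2}\ \in\ [1-3\epsilon/\pi_4,\,1]\subseteq[\tfrac12,1].$$
Hence the root $s$ exists, with $\sigma_0/2\le s\le1$ and $0\le s-\|v\|\le C\Lambda$.

Let $\chi=\sum_{j\le2}a_j\mathbf 1\{\|g_j\|<\|v\|/2\}$, so that $\chi\le C\Lambda$. By Section III-C, the vector $(a_jw_j\|g_j\|)_{j=1}^4$ is within distance $\chi$ of $sa$. Also $|\sigma(g_4)-\|g_4\||\le T/(s\sqrt n)$. The definition of $T$ now gives
$$|b-sa|+|\hat b-sa|\le C\Big(\chi+\frac T{\sqrt n}\Big),\qquad|s-\sigma(v)|\le C\Big(\Lambda+\frac T{\sqrt n}\Big). \tag{11}$$

**Step 3: the margin on $G$.** For $\zeta\in K$, use (4), (11), Lemma A.2 and $T|\zeta|\le T^2+|\zeta|^2$ to obtain
$$\langle\hat b,\zeta\rangle+\frac{C(1+|\zeta|^2)}{\sqrt n}\le sz+CL_m\chi+\frac{CT^2+C|\zeta|^2-s\,e^{|\zeta|^2/8}}{\sqrt n}.$$
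The last numerator is at most $CT^2$, because $s\ge\sigma_0/2$ and $T\ge1$. By (8), this bounds $\sqrt n(\alpha_m-\hat\mu)$ from above. For a lower bound, evaluate (8) at the point $(z-C/\sqrt n)a\in K$ of Lemma A.2. Together,
$$\big|\sqrt n(\alpha_m-\hat\mu)-sz\big|\le C\big(L_m\chi+T^2/\sqrt n\big). \tag{12}$$

**Step 4: the fluctuation.** Apply Lemma A.3 to $S_1,\dots,S_4$. This gives a standard normal vector $N\in\mathbb R^4$ with $\mathbb E|S_j-\sqrt{n_j}\,\sigma(g_j)N_j|\le C$. Since $w_j\le4$,
$$\sqrt n(\hat\mu-Pv)=\langle b,N\rangle+R',\qquad\mathbb E|R'|\le C/\sqrt n. \tag{13}$$
Set $Z_m=\langle a,N\rangle$. It is standard normal because $a$ is a deterministic unit vector.

**Step 5: conclusion.** Let $\tilde R=\sqrt n(\alpha_m-Pv)-\sigma(v)(z+Z_m)$. Using (11)–(13) on $G$, and (9) and (13) on $G^c$, we get
$$|\tilde R|\le C\Big(L_m\chi\mathbf 1_G+(1+|N|)\Lambda+(L_m+|N|)\mathbf 1_{G^c}+\frac{T^2+|N|^2}{\sqrt n}\Big)+|R'|.$$
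Since $\mathbb E\big[|N|\,\mathbf 1\{|N|>2L_m\}\big]\le C/m$, Step 1 yields $\mathbb E|\tilde R|\le C(\delta_mL_m+m^{-1/2})$.

Suppose now that $\delta_m\to0$. Then $\mathbb P[G]\to1$ and $\Lambda\to0$ in probability. On $G$, the indicator with $j=2$ in $\chi$ is at most $C\Lambda$, so it vanishes with probability tending to one. The term with $j=1$ contributes at most $L_ma_1\to0$. Thus $\tilde R\to0$ in probability.

Both conclusions pass to $R_m=\sqrt{m/n}\,\tilde R+(\sqrt{m/n}-1)\sigma(v)(z+Z_m)$, because $\sqrt{m/n}-1\le C/\sqrt m$. ∎

We next compare Algorithm 1 with all other certificates. Write $\operatorname{gap}_m(x)=\sqrt m\,(V(x,P)-V^\star)$. For $\nu'\in[0,1)$, call a certificate *$\nu'$-conditionally valid* if (2) holds for every fixed value of the first $\lfloor\nu'm\rfloor$ observations. The case $\nu'=0$ is ordinary validity. The methods of [1], [2] are $\nu'$-conditionally valid when they train on a fraction $\nu'$ of the sample.

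**Theorem IV.4 (Optimality).** Let Assumption II.2 hold.

1. Every $\nu'$-conditionally valid certificate satisfies, for all $t\ge0$,
$$\limsup_{m\to\infty}\mathbb P\big[\sqrt m(\hat V_m-V^\star)\le t\big]\le\Phi\big(t\sqrt{1-\nu'}/\sigma^\star-z\big).$$
2. If $\operatorname{gap}_k(\bar x_k)\to0$ in probability, then Algorithm 1, with any $\nu$, attains this bound for $\nu'=0$:
$$\sqrt m\,(\hat V_m-V^\star)\ \xrightarrow{d}\ \sigma^\star(z+Z). \tag{14}$$
Moreover, $\operatorname{gap}_m(\hat x_m)\to0$ in probability.
3. Every valid certificate satisfying (14) has $\limsup_m\mathbb P[\operatorname{gap}_m(\hat x_m)>\varepsilon]\le\beta$ for all $\varepsilon>0$.

By the third statement, the existence of a learner as in the second is necessary, up to the failure probability $\beta$ that every certificate is allowed.

*Proof.* Let $\phi=(f^\star-Pf^\star)/\sigma^\star$ and $dQ_{m,h}=(1+h\phi/\sqrt m)\,dP$. For $|h|\le H$ and all sufficiently large $m$, this is a probability measure. We claim that, uniformly in $x\in X$ and $|h|\le H$,
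$$\sqrt m\,\big(V(x,Q_{m,h})-V^\star\big)\ge\min\{\operatorname{gap}_m(x),1\}+h\sigma^\star-o(1). \tag{15}$$
The left side equals $\operatorname{gap}_m(x)+hP(\phi\ell_x)$, and $|P(\phi\ell_x)-\sigma^\star|\le\sigma(\ell_x-f^\star)\le1$. This proves (15) when $\operatorname{gap}_m(x)\ge1+H$. Over all other $x$, Assumption II.2 makes $\sigma(\ell_x-f^\star)$ tend to zero uniformly, which proves the claim.

*Statement 1.* We use the classical Neyman–Pearson argument, and bound the probability of the larger event
$$E_m(t)=\big\{\sqrt m(\hat V_m-V^\star)\le t+\min\{\operatorname{gap}_m(\hat x_m),1\}\big\}.$$
Fix $h>t/\sigma^\star$. Draw the first $\lfloor\nu'm\rfloor$ observations from $P$ and the others from $Q_{m,h}$. By (15), $E_m(t)$ eventually implies $\hat V_m<V(\hat x_m,Q_{m,h})$, so it has probability at most $\beta$ under this law.

Let $\Gamma_m$ be the density of this law with respect to $P^{\otimes m}$, and put $h'=h\sqrt{1-\nu'}$. A Taylor expansion and the central limit theorem give $\log\Gamma_m\xrightarrow{d}h'Z-h'^2/2$ under $P$. For every $\lambda>0$,
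$$\mathbb P[E_m(t)]\le\lambda\beta+\mathbb E(1-\lambda\Gamma_m)_+.$$
For $\lambda=e^{h'z-h'^2/2}$, the right side tends to $\Phi(h'-z)$. Let $h\downarrow t/\sigma^\star$.

*Statement 2.* Assumption II.2 and bounded convergence give $\mathbb E\,\sigma^2(\ell_{\bar x_k}-f^\star)\to0$. Hence $\delta_m\to0$ for $\sigma_0=\sigma^\star/2$, and Theorem IV.3 yields (14) with $\alpha_m$ in place of $\hat V_m$.

Since $P(\phi v)\to\sigma^\star$ in probability, $h_m=\sqrt m(\alpha_m-Pv)/P(\phi v)$ is bounded in probability. We have $Q_{m,h_m}v=\alpha_m$, so $Q_{m,h_m}\in\mathcal A_m$ with probability tending to one. By (7) and (15),
$$\sqrt m(\alpha_m-V^\star)\ge\sqrt m(\hat V_m-V^\star)\ge\min\{\operatorname{gap}_m(\hat x_m),1\}+\sqrt m(\alpha_m-V^\star)-o_P(1).$$
Both claims follow.

*Statement 3.* Let $Y_m=\sqrt m(\hat V_m-V^\star)$. The bound on $\mathbb P[E_m(t)]$ and (14) imply $\mathbb P[E_m(t)\cap\{Y_m>t\}]\to0$ for each $t\ge0$. Let $\varepsilon<1$ and $M>0$. The event $\{\operatorname{gap}_m(\hat x_m)>\varepsilon,\ 0<Y_m\le M\}$ is covered by finitely many of these events, with $t=0,\varepsilon,2\varepsilon,\dots$. Since $Y_m$ is bounded in probability and $\mathbb P[Y_m\le0]\to\beta$, the claim follows. ∎

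**Corollary IV.5 (SAA reference).** Let $\bar x_k$ minimize the sample average to within $1/k$.

1. If Assumption II.2 holds and $\{\ell_x:x\in X\}$ is $P$-Donsker, then Algorithm 1 satisfies (14).
2. In the setting of [1], the optimal cost vector is unique for Lebesgue-almost every $P$. At each such $P$, (14) holds unless this vector is $P$-almost surely constant.

*Proof.* Choose deterministic $x_k$ with $V(x_k,P)\le V^\star+1/k$. If $P_k$ is the empirical distribution of the first $k$ observations, then
$$V(\bar x_k,P)-V^\star\le(P-P_k)(\ell_{\bar x_k}-\ell_{x_k})+2/k.$$
The right side is $O_P(k^{-1/2})$, so $\sigma(\ell_{\bar x_k}-\ell_{x_k})\to0$ in probability. Asymptotic equicontinuity of the empirical process [20, Ch. 18–19] then makes it $o_P(k^{-1/2})$, and Theorem IV.4 applies.

For finite $\Xi$, every bounded class is Donsker. The concave function $V^\star(\cdot)$ is differentiable almost everywhere in the relative interior of the simplex. Optimal cost vectors are supergradients, so at such a point any two of them differ by a constant. They have the same mean and therefore coincide. Since the set of cost vectors is compact, the cost vectors of every minimizing sequence converge to the optimal one. ∎

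For comparison, take the values $\beta=0.01$ and $\nu=0.8$ used in [1]. The Hoeffding margin of [1] is then asymptotically at least $\sqrt{2\log(1/\beta)}/(z\sqrt{1-\nu})>2.9$ times the margin $z\sigma^\star/\sqrt m$.

We turn to the second-order term. Let $\psi=\mathbb E(z+Z)_+$, and define the *regret* of a certificate by
$$\operatorname{Reg}_m(P)=\mathbb E(\hat V_m-V^\star)_+-\psi\sigma^\star/\sqrt m.$$
The subtracted term is the first-order optimum given by Theorem IV.4. The positive part ensures that a certificate gains nothing by reporting values below $V^\star$.

**Corollary IV.6 (Second-order bound).** Let Assumption II.2 hold with $\sigma^\star\ge2\sigma_0$. Suppose that $d_k:=\mathbb E\,\sigma^2(\ell_{\bar x_k}-f^\star)\le Bk^{-\gamma}$ for all $k\ge1$, where $\gamma\in(0,1]$. Put $\Delta_\tau^2=\mathbb E(\sigma(v)-\sigma^\star)^2\le d_\tau$. For large $m$, Algorithm 1 satisfies
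$$\operatorname{Reg}_m(P)\le\mathbb EV(\bar x_\tau,P)-V^\star+C\Big(\frac{\Delta_\tau}{\sqrt m}+\frac1m+\frac{BL_m}{m^{1/2+5\gamma/8}}\Big). \tag{16}$$
In particular, the regret is at most the learner's own suboptimality plus $O(m^{-(1+\gamma)/2})$, with no logarithmic factor.

*Proof.* The triangle and Markov inequalities give $\delta_m\le C(m^{-1/8}d_{t_1}+d_{t_2}+d_\tau)\le CBm^{-5\gamma/8}$. By (7) and (10),
$$(\hat V_m-V^\star)_+\le Pv-V^\star+\frac{\sigma^\star(z+Z_m)_++|\sigma(v)-\sigma^\star|\,|z+Z_m|+|R_m|}{\sqrt m}.$$
Take expectations and use the Cauchy–Schwarz inequality. ∎

## V. Illustrative Example

A convex problem with four scenarios shows that (16) has the right order and that data splitting cannot match it. Let $X=[-1,1]$, $\xi=(y,\omega)\in\{0,1\}\times\{-1,1\}$, and
$$\ell(x,\xi)=\tfrac14\big(y+1-x\omega+\rho(x)\big),$$
where $\rho$ is convex, even, $\frac14$-Lipschitz and zero exactly at the origin. Under $P_{p,\theta}$, the coordinates $y$ and $\omega$ are independent with means $p$ and $\theta$. The true law is $P=P_{1/2,\theta}$ with $|\theta|\le\frac14$, so that
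$$\sigma(\ell_x)=\tfrac18\sqrt{1+4x^2(1-\theta^2)}.$$
Write $\mathcal E(x)=V(x,P)-V^\star$.

A *split certificate* is obtained as follows. Any learner computes $\bar x$ from the first $\tau'(m)$ observations, where $\tau'$ is deterministic. A statistic $\alpha$ satisfies $\mathbb P_Q[V(\bar x,Q)\le\alpha]\ge1-\beta$ for every $Q$, conditionally on these observations and the learner's seed. The output satisfies $\hat V_m\ge\sup\{V(\hat x_m,Q):V(\bar x,Q)\le\alpha\}$. This includes the method of [1] with any split and any valid mean bound.

**Lemma V.1.** Let $0\le M\le\frac1{32}$. Every valid certificate satisfies
$$\mathbb E(\hat V_m-V^\star)_+\ge\frac\psi{8\sqrt k}-\frac Ck+\mathbb E\min\{\mathcal E(x),M\}-\beta M \tag{17}$$
with $k=m$ and $x=\hat x_m$. Every split certificate satisfies (17) with $x=\bar x$ and any positive integer $k\ge m-\tau'(m)$. Here $C$ depends only on $\beta$.

*Proof.* Fix $\theta$ and put $W=\hat V_m-V(\hat x_m,P)$. The inequality $\frac12+4W\ge p$ is equivalent to $\hat V_m\ge V(\hat x_m,P_{p,\theta})$. Thus $\frac12+4W$ is an upper confidence bound for $p$, in which the $\omega_i$ act as independent randomization. Lemma A.5 gives $\mathbb E\min\{W_+,\frac1{32}\}\ge\psi/(8\sqrt m)-C/m$. Moreover, $\mathbb P[W<0]\le\beta$ and
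$$\min\{(W+\mathcal E(\hat x_m))_+,\tfrac1{16}\}\ge\min\{W_+,\tfrac1{32}\}+\min\{\mathcal E(\hat x_m),M\}-M\,\mathbf 1\{W<0\}.$$
Taking expectations proves the first claim.

For a split certificate, apply the same argument to $(\bar x,\alpha)$, conditionally on the training data. It remains to show that
$$(\hat V_m-V^\star)_+\ge\min\{(\alpha-V^\star)_+,\tfrac1{16}\}. \tag{18}$$
Take a subgradient $\theta'\in[-\frac14,\frac14]$ of $\rho$ at $\bar x$. Then $\bar x$ is optimal under every $P_{p,\theta'}$. As $p$ runs through $[0,1]$, its cost covers $[\frac14,\frac7{16}]$, while $V^\star\in[\frac5{16},\frac38]$. If $\alpha\ge V^\star$, the ambiguity set therefore contains a law whose optimal value is $\min\{\alpha,\frac7{16}\}$. This proves (18). ∎

**Theorem V.2 (Minimax regret).** Let $\gamma\in(0,1]$, $r=1+1/\gamma$, $A\ge4$ and $\rho(x)=|x|^r/(rA)$. Put $\mathcal R_m=\sup_{|\theta|\le A^{-2}}\operatorname{Reg}_m(P_{1/2,\theta})$.

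1. Algorithm 1 with exact SAA has $\mathcal R_m\le O(m^{-(1+\gamma)/2})$. If $\gamma=1$, then $\limsup m\mathcal R_m\le A/(8\nu)+C$.
2. If $\gamma<1$, every valid certificate has $\liminf m^{(1+\gamma)/2}\mathcal R_m>0$. If $\gamma=1$, it has $\liminf m\mathcal R_m\ge\kappa_\beta A/8-C$, where $\kappa_\beta=\mathbb E\big[Z^2\mathbf 1\{|Z|\le\Phi^{-1}(1-\beta/2)\}\big]$.
3. Every split certificate has $\liminf m^{3(1+\gamma)/(6+2\gamma)}\mathcal R_m>0$.

The constants $C$ do not depend on $A$.

For $\gamma=1$ and large $A$, the minimax regret is thus of order $1/m$, and splitting incurs at least order $m^{-3/4}$. The coefficients of $A$ in the first two statements differ by the factor $\nu\kappa_\beta$, where $\kappa_{0.01}>0.91$.

*Proof.* *Statement 1.* The optimal decision is $x^\star(\theta)=\operatorname{sgn}(\theta)\min\{1,A|\theta|\}^\gamma$. The SAA solution is $\bar x_k=x^\star(\hat\theta_k)$, where $\hat\theta_k$ is the sample mean of $\omega$. Hence
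$$|\bar x_k-x^\star|\le2A^\gamma|\hat\theta_k-\theta|^\gamma,\qquad \mathcal E(\bar x_k)\le\tfrac14|\hat\theta_k-\theta|\,|\bar x_k-x^\star|.$$
It follows that $d_k=O(k^{-\gamma})$ and $\mathbb E\,\mathcal E(\bar x_k)=O(k^{-(1+\gamma)/2})$, uniformly in $\theta$. Apply (16) with $\sigma_0=1/16$.

For $\gamma=1$, we have $\mathcal E(x)=(x-A\theta)^2/(8A)$ and $|\bar x_k-x^\star|\le A|\hat\theta_k-\theta|$, so $\mathbb E\,\mathcal E(\bar x_\tau)\le A/(8\tau)$. Since $|x^\star|\le1/A$,
$$|\sigma(v)-\sigma^\star|\le\tfrac14\big|\bar x_\tau^2-(x^\star)^2\big|\le|\hat\theta_\tau-\theta|+A^2|\hat\theta_\tau-\theta|^2.$$
Thus $\Delta_\tau\le\tau^{-1/2}+CA^2/\tau$, and (16) gives the stated limit.

*A two-point bound.* Suppose that a decision $x$ uses at most $k\le m$ observations, where $k\to\infty$. Take $\theta=\pm c/\sqrt k$, with $c$ so small that the two laws of $k$ observations are within total variation distance $\frac12-\beta$. For one of the two signs, $\mathbb P[x\theta\le0]\ge\frac14+\frac\beta2$. On that event,
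$$\mathcal E(x)\ge M:=\mathcal E(0)=\frac{A^\gamma|\theta|^{1+\gamma}}{4(1+\gamma)}.$$
The last two terms in (17) then sum to at least $(\frac14-\frac\beta2)M$, and $M$ is of order $k^{-(1+\gamma)/2}$. At these parameters $\sigma^\star=\frac18+O(k^{-\gamma})$, so $\psi\sigma^\star/\sqrt m=\psi/(8\sqrt m)+o(M)$. Using (17) with first term $\psi/(8\sqrt m)$, we conclude that eventually
$$\mathcal R_m\ge c'k^{-(1+\gamma)/2}-C/m \tag{19}$$
for some $c'>0$ independent of $m$.

*Statement 2.* For $\gamma<1$, use (19) with $x=\hat x_m$ and $k=m$.

For $\gamma=1$, put $\lambda=\Phi^{-1}(1-\beta/2)$ and $M=A\lambda^2/(8m)$. The Fisher information for $\theta$ at zero is one. The local asymptotic minimax theorem [20, Thm. 8.11], applied to the estimator $\hat x_m/A$, states that
$$\sup_{I\text{ finite}}\ \liminf_m\ \max_{h\in I}\ \mathbb E_{\theta=h/\sqrt m}\min\{m(\hat x_m/A-\theta)^2,\lambda^2\}\ge\mathbb E\min\{Z^2,\lambda^2\}=\kappa_\beta+\beta\lambda^2.$$
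Insert this in (17), and note that $\sigma^\star=\frac18+O(1/m)$ at these parameters.

*Statement 3.* Let $k=\lceil m^{3/(3+\gamma)}\rceil$. If $\tau'(m)\le k$, then (19) applies with $x=\bar x$. Otherwise at most $m-k$ observations remain for calibration, and (17) with $\theta=M=0$ gives
$$\mathcal R_m\ge\frac\psi8\Big(\frac1{\sqrt{m-k}}-\frac1{\sqrt m}\Big)-\frac C{m-k}\ge\frac{\psi k}{16\,m^{3/2}}-O(1/m).$$
Both lower bounds are of order $m^{-3(1+\gamma)/(6+2\gamma)}$. ∎

Without a known growth rate, splitting already fails at first order.

**Proposition V.3.** For every sequence $\tau'(m)\to\infty$, there is a function $\rho$ such that, at $P_{1/2,0}$, no split certificate with exact SAA reference satisfies (14), whereas Algorithm 1 with SAA does.

*Proof.* At $P_{1/2,0}$, the unique minimizer is $0$ and $\sigma^\star=\frac18$. Corollary IV.5 therefore covers Algorithm 1 for every $\rho$. If $\limsup\tau'(m)/m>0$, the first statement of Theorem IV.4, whose proof applies along any subsequence, rules out (14) for split certificates.

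Suppose instead that $\tau'(m)/m\to0$. Choose $m_i$ growing so fast that $\epsilon_i=4^i/\sqrt{m_i}$ satisfies $\epsilon_1\le\frac18$, $\epsilon_{i+1}\le\epsilon_i/2$ and $\epsilon_i\sqrt{\tau'(m_i)}\to0$. Set
$$\rho(x)=\sum_{i\ge1}\epsilon_i\,(|x|-2^{-i})_+.$$
Its slope on $[0,2^{1-i}]$ is at most $2\epsilon_i$. By the central limit theorem, $|\hat\theta_{\tau'(m_i)}|>2\epsilon_i$ with probability tending to one. On that event $|\bar x|\ge2^{1-i}$, so $\mathcal E(\bar x)\ge2^{i-2}/\sqrt{m_i}$. By the validity of $\alpha$ and (18), with probability at least $1-\beta-o(1)$,
$$\sqrt{m_i}\,(\hat V_{m_i}-V^\star)\ge\min\{2^{i-2},\sqrt{m_i}/16\}\to\infty.\qquad\blacksquare$$

## VI. Conclusion and Future Work

A cost-aware ambiguity set can be calibrated so that it is valid at every sample size and, to first order, no more conservative than an oracle that knows the optimal decision. The next term is bounded through the suboptimality and stability of the learner, and its order cannot be improved in general.

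Some questions remain. The optimality results require a unique optimal cost function with positive variance. For a learner that does not stabilize, we prove only the margin $O(\sqrt{\log m/m})$; reserving a fixed part of $\beta$ for an ordinary holdout bound removes the logarithm, but gives up the exact constant. The constants in our analysis are not optimized, and we make no claim of improvement at small sample sizes. Unbounded costs and dependent data are also left open.

## Appendix

### A. Technical lemmas

The first lemma is a uniform, quantitative form of the efficiency statement in [13, Thm. 5.1].

**Lemma A.1 (Dirichlet quantiles).** Let $y_1,\dots,y_k\in[b_-,b_+]$ have empirical mean $\bar y$ and empirical standard deviation $\hat\sigma$. With an absolute constant $C$,
$$\big|U(\zeta)-\bar y-\zeta\hat\sigma/\sqrt k\big|\le C(b_+-b_-)(1+\zeta^2)/k\qquad\text{for all }\zeta\in\mathbb R.$$

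*Proof.* We use the following form of Cramér's theorem ([21, Lem. 2.3]; see also [22]). There are absolute constants $c,C$ such that, if $Y$ has mean zero, variance one and cumulants $|\kappa_j|\le j!/\Delta^{j-2}$ for $j\ge3$, with $\Delta\ge C$, then
$$\Big|\log\frac{\mathbb P[Y\ge x]}{1-\Phi(x)}\Big|\le\frac{C(1+x^3)}\Delta\qquad\text{for }0\le x\le c\Delta. \tag{20}$$

We first derive a quantile inequality of the familiar Komlós–Major–Tusnády type. Let $S=\sum_i\lambda_i(E_i-1)$, where the $E_i$ are independent unit exponentials, $|\lambda_i|\le1$ and $\Delta^2=\sum_i\lambda_i^2>0$. We claim that
$$\mathbb P[S\le t]=\Phi(\zeta)\quad\Longrightarrow\quad|t-\zeta\Delta|\le C(1+\zeta^2). \tag{21}$$

Bernstein's inequality gives $\mathbb P[\pm S\ge\Delta\sqrt{2x}+x]\le e^{-x}$. Hence $|t|\le C(\Delta(1+|\zeta|)+1+\zeta^2)$. This proves (21) when $\Delta\le C_2(1+|\zeta|)$, for an absolute constant $C_2$ chosen below.

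In the remaining case, (20) applies to $\pm S/\Delta$, since the $j$th cumulant of $S$ is $(j-1)!\sum_i\lambda_i^j$ for $j\ge2$. After decreasing $c$ and increasing $C_2$, the probabilities in (20) are at most $\frac34$, because $1-\Phi(x)\le\frac12e^{-x^2/2}$. On $(0,\frac34]$, the function $\operatorname{logit}p=\log\frac p{1-p}$ is $4$-Lipschitz in $\log p$. Thus
$$\big|\operatorname{logit}\mathbb P[S\le x\Delta]-\operatorname{logit}\Phi(x)\big|\le C(1+|x|^3)/\Delta\qquad\text{for }|x|\le c\Delta.$$

Put $h=C_1(1+\zeta^2)/\Delta$. If $C_2$ is large relative to $C_1$, then $h\le1+|\zeta|$ and $|\zeta\pm h|\le c\Delta$. Since $(\operatorname{logit}\Phi)'(x)\ge c(1+|x|)$, moving from $\zeta$ to $\zeta\pm h$ changes $\operatorname{logit}\Phi$ by at least $ch(1+|\zeta|)$. For large $C_1$, this exceeds the error in the last display at $x=\zeta\pm h$. Hence $(\zeta-h)\Delta<t<(\zeta+h)\Delta$, which proves (21).

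Now rescale so that $[b_-,b_+]=[0,1]$. If all $y_i$ equal one, the lemma is trivial. Otherwise let $\mu$ and $\tilde\sigma$ be the mean and standard deviation of the $k'=k+1$ numbers $y_0=1,y_1,\dots,y_k$. Put $d=U(\zeta)-\mu$ and $\lambda_i=y_i-U(\zeta)$.

With $D_i=E_i/\sum_jE_j$, the event $\{\sum_iD_iy_i\le U(\zeta)\}$ equals $\{S\le k'd\}$. Moreover, $\Delta^2=k'(\tilde\sigma^2+d^2)\le k'$. So (21) gives
$$\Big|d-\zeta\sqrt{(\tilde\sigma^2+d^2)/k'}\Big|\le C(1+\zeta^2)/k'.$$
Dropping $d^2$ under the root changes the left side by at most $|\zeta d|/\sqrt{k'}$. This quantity is at most $C(1+\zeta^2)/k'$: use the last display if $|\zeta|\le\sqrt{k'}$, and $|d|\le1$ otherwise. Finally, $|\mu-\bar y|\le1/k$ and $|\tilde\sigma^2-\hat\sigma^2|\le1/k$, so that $|\tilde\sigma/\sqrt{k'}-\hat\sigma/\sqrt k|\le C/k$. ∎

**Lemma A.2 (The set $K$).** For large $m$, we have $z\le q\le z+C/\sqrt n$ and $|\zeta|\le CL_m$ on $K$. Moreover, $(z-C/\sqrt n)a\in K$ for a suitable $C$.

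*Proof.* Write a standard normal vector as $Wa+N_\perp$, with $N_\perp$ orthogonal to $a$. Then $W$ is standard normal and independent of $H=e^{|N_\perp|^2/8}$, and $q$ is the $(1-\beta)$-quantile of $W+n^{-1/2}He^{W^2/8}$. In particular, $q\ge z$.

For $t\in[z,z+1]$, consider the event $\{W\le t<W+n^{-1/2}He^{W^2/8}\}$. If $W\ge t-1$, it confines $W$, given $H$, to an interval of length $CH/\sqrt n$. If $W<t-1$, it forces $He^{W^2/8}>\sqrt n$. Both $H$ and $He^{W^2/8}$ are integrable, so the event has probability at most $C/\sqrt n$. The normal density is bounded below on $[z,z+1]$, and therefore $q\le z+C/\sqrt n$.

On $K$ we have $e^{|\zeta|^2/8}\le\sqrt n(q+|\zeta|)$, which implies $|\zeta|\le CL_m$. The last claim follows from $q\ge z$ with $C=e^{(z+1)^2/8}$. ∎

**Lemma A.3 (Sequential quantile coupling).** For $j=1,\dots,4$, let $Y_j$ be an extended real random variable determined at the end of block $j$. Let $F_j$ be its distribution function given everything before block $j$. On an extension of the probability space, there are independent standard normal variables $N_j$ with $Y_j=F_j^{-1}(\Phi(N_j))$ almost surely. For $Y_j=S_j$, they satisfy $\mathbb E|S_j-\sqrt{n_j}\,\sigma(g_j)N_j|\le C$.

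*Proof.* Take independent uniform variables $\upsilon_j$ on $(0,1)$, independent of everything else, and define $N_j$ by
$$\Phi(N_j)=(1-\upsilon_j)F_j(Y_j-)+\upsilon_jF_j(Y_j).$$
This randomized probability integral transform satisfies the stated identity. It is uniform given everything before block $j$ and $\upsilon_1,\dots,\upsilon_{j-1}$. These variables determine $N_1,\dots,N_{j-1}$, which proves independence.

The mean central limit theorem [23] states that a sum of $k$ independent copies of a centered variable $Y$ is within $1$-Wasserstein distance $\mathbb E|Y|^3/\mathbb EY^2$ of $\mathcal N(0,k\,\mathbb EY^2)$. The quantile coupling attains the Wasserstein distance. Apply this conditionally, with $Y=g_j(\xi)-Pg_j$ and $|Y|\le C$. The case $\sigma(g_j)=0$ is trivial. ∎

**Lemma A.4 (Empirical variances).** Let $\hat\sigma$ be the empirical standard deviation of $k$ i.i.d. variables with standard deviation $\sigma$ and values in an interval of length $r$. Then $\mathbb E(\hat\sigma^2-\sigma^2)^2\le4r^2\sigma^2/k$ and $\mathbb E(\hat\sigma-\sigma)^2\le4r^2/k$.

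*Proof.* Center the variables and call them $Y_i$. Then $\hat\sigma^2-\sigma^2=\frac1k\sum_i(Y_i^2-\sigma^2)-\bar Y^2$, and each of these two terms has second moment at most $r^2\sigma^2/k$. If $\sigma>0$, use $|\hat\sigma-\sigma|\le|\hat\sigma^2-\sigma^2|/\sigma$. If $\sigma=0$, then $\hat\sigma=0$ almost surely. ∎

**Lemma A.5 (Bernoulli confidence bounds).** Let $\bar p$ be a possibly randomized function of $k$ independent Bernoulli$(p)$ variables, with $\mathbb P_p[\bar p<p]\le\beta$ for all $p$. Then
$$\mathbb E_{1/2}\min\{(\bar p-\tfrac12)_+,\tfrac18\}\ge\frac\psi{2\sqrt k}-\frac Ck.$$

*Proof.* By enlarging $C$, we may assume that $k$ is large. Let $S$ be the number of successes, and let $0<t\le\frac18$. By the Berry–Esseen theorem, there is a constant $C_1=C_1(\beta)$ such that $\mathbb P_{1/2+t}[S\le s_t]\ge\beta$ for
$$s_t=k(\tfrac12+t)-z\sqrt{k(\tfrac14-t^2)}+C_1.$$
The likelihood ratio of $p=\frac12$ to $p=\frac12+t$ decreases in $S$. The Neyman–Pearson lemma therefore gives $\mathbb P_{1/2}[\bar p<\frac12+t]\le\mathbb P_{1/2}[S\le s_t]$.

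Define
$$Y=\frac{S-k/2+z\sqrt k/2-C_1}{k+z\sqrt k}.$$
Since $\sqrt{1/4-t^2}\ge\frac12-t$, the event $\{Y>t\}$ implies $S>s_t$. Hence $\mathbb P_{1/2}[\bar p-\frac12\ge t]\ge\mathbb P_{1/2}[Y>t]$. Integrating over $t$ bounds the expectation in the lemma from below by
$$\mathbb E_{1/2}\min\{Y_+,\tfrac18\}\ge\mathbb E_{1/2}Y_+-2\,\mathbb E_{1/2}Y^2.$$
Here $\mathbb E_{1/2}Y^2\le C/k$, and the mean central limit theorem gives $\mathbb E_{1/2}Y_+\ge\psi/(2\sqrt k)-C/k$. ∎
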